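\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\adj}{adj}
\newcommand{\ve}{\varepsilon}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\En}{\mathcal{E}}

\begin{document}
\title{A combinatorial formula for the order of the distance to uncontrollability of linear structural descriptor systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider solvable linear descriptor systems of which only the structure and the orders of magnitude of the parameters are known. Each parameter is assumed to enter with rank one, and fixed constants are allowed under a dimensional consistency condition. This covers generic matrices, Laplacian networks, and RLC circuits. We show that if the parameters are prescribed powers of $\ve$ with generic coefficients, then the distance to uncontrollability is $\Theta(\ve^{\kappa})$, where $\kappa$ is given by a combinatorial formula and is computable in polynomial time. The formula also applies without a limit. If the parameters have prescribed binary exponents and independent uniform mantissas, it gives the logarithm of the distance, with high probability, within an error that is quadratic in the state dimension up to a logarithmic factor. The error bound does not depend on the exponents, and its quadratic growth is necessary. We obtain a similar formula for the infinite-horizon control energy of uniformly damped systems. Finally, we prove that minimizing the number of inputs for a prescribed order of the distance is NP-hard, and that minimizing the number of dedicated inputs for a prescribed order of the energy is a set cover problem.
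\end{abstract}

\begin{IEEEkeywords}
structural controllability, descriptor system, distance to uncontrollability, control energy, matroid intersection
\end{IEEEkeywords}

\section{Introduction}

The controllability of a network can be studied qualitatively or quantitatively. Structural control theory \cite{lin,liu,murota} decides from a graph whether almost every choice of the parameters gives a controllable system. Quantitative theory measures how controllable a numerical system is, by its distance to uncontrollability \cite{paige,eising} or by its control energy \cite{pasq}.

For the descriptor system
\begin{align}
F\dot x=Ax+Bu,\qquad x\in\mathbb{R}^n,\quad u\in\mathbb{R}^m, \label{eq:sys}
\end{align}
in which $F$ may be singular, Terasaki and Sato \cite{ts} studied two minimal controllability problems (MCPs). They chose the qualitative approach because the parameters of a large system are seldom known precisely and because quantitative problems are expensive. The price of this choice is that a structurally controllable design may be arbitrarily close to an uncontrollable one. A graph does not distinguish a parasitic coupling from a dominant one.

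A modeler usually knows more than the graph and less than the numbers, namely, the order of magnitude of each parameter. In this paper, we show that this information determines the order of magnitude of the quantitative measures. We assume that (\ref{eq:sys}) is solvable, that each parameter enters with rank one, and that the fixed constants are dimensionally consistent integers. Our contributions are the following.

\begin{itemize}
\item We give an exact formula for the exponent of the distance to uncontrollability when the parameters are powers of $\ve$ with generic coefficients (Theorem~\ref{thm:order}). The distance is an infimum over all complex frequencies, and this infimum seeks out the cancellations that genericity is meant to exclude. We prove that the worst cancellation at each time scale has the effect of deleting a single column, and we identify the columns concerned. The exponent is computable in polynomial time (Theorem~\ref{thm:alg}).
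\item We remove the small parameter. For arbitrary binary exponents and independent uniform mantissas, the same formula gives the logarithm of the distance within $O(n^2L)$ with high probability, where $L$ is a logarithmic factor (Theorem~\ref{thm:random}). The factor $n^2$ cannot be improved.
\item We obtain corresponding results for the infinite-horizon control energy of uniformly damped systems (Theorem~\ref{thm:energy}).
\item We analyze quantitative versions of the two MCPs. With a prescribed order of the distance, deciding whether one input suffices is NP-hard (Theorem~\ref{thm:mcp0}), although the qualitative problem is polynomial \cite{ts}. With a prescribed order of the energy, dedicated input selection has a logarithmic approximation, which is optimal up to a constant factor unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:mcp1}).
\end{itemize}

Section~\ref{sec:prev} reviews earlier work, and Section~\ref{sec:prb} formulates the problems. Section~\ref{sec:ana} contains the results and their proofs. Section~\ref{sec:con} concludes the paper.

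\section{Previous results}\label{sec:prev}

\subsection{Basic concepts of orders of magnitude}

Let $\K$ be the field of germs at $\ve=0+$ of complex-valued semialgebraic functions. It is the algebraically closed field of algebraic Puiseux series \cite{bpr}. Each nonzero $\lambda\in\K$ has a leading term $\zeta\ve^t$ with $\zeta\ne0$ and $t\in\Q$. We write $\ord\lambda=t$ and $\ord0=\infty$, so a larger order means a smaller quantity. We write $a\lesssim b$ for $a=O(b)$ as $\ve\to0$, and $a\asymp b$ for $a=\Theta(b)$.

Let $X$ be a matrix over $\K$ with $n$ rows and singular values $\sigma_1\ge\dots\ge\sigma_n$. By the Cauchy--Binet formula, $\sigma_1\cdots\sigma_k$ has the same order as the largest $k\times k$ minor. Hence, if $\rank X=n$,
\begin{align}
\ord\sigma_n(X)=\min\ord(n\times n\text{ minors})-\min\ord((n-1)\times(n-1)\text{ minors}). \label{eq:sv}
\end{align}
We also use the following form of the Newton--Puiseux theorem.

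\begin{proposition}\label{prop:np}
Let $f\in\K[s]$ and $t\in\Q$. Write $f(\ve^t\zeta)=\ve^{\mu}(\bar f(\zeta)+o(1))$ with a nonzero polynomial $\bar f$. For $\zeta_0\neq0$, the number of roots of $f$ with leading term $\zeta_0\ve^t$ equals the multiplicity of $\zeta_0$ as a root of $\bar f$.
\end{proposition}

\subsection{Qualitative results}

A matrix is generic if its nonzero entries are independent parameters. Murota \cite{murota} characterized the structural controllability of (\ref{eq:sys}) with generic matrices by matchings and the Dulmage--Mendelsohn (DM) decomposition. He extended this to systems with dimensionally consistent fixed constants by means of matroids. Our model of the constants follows his.

In \cite{ts}, MCP0 asks for the fewest inputs, and MCP1 asks for the fewest inputs that each act on one equation. MCP0 is polynomial, even if some equations cannot receive an input \cite{ts2}. MCP1 is NP-hard \cite{ts}, although it is polynomial for $F=I$ \cite{pequito}. None of these results involves the sizes of the parameters.

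\subsection{Quantitative results}

The distance to uncontrollability of a given numerical system can be computed; see \cite{gu} and the survey \cite{np}. Control energy has been bounded in terms of the spectrum \cite{pasq} and related to path lengths \cite{chen,klick}. Input selection for numerical systems is treated in \cite{olsh,tzoumas}. \"Ozveren, Verghese, and Willsky \cite{ovw} defined orders of reachability for systems whose entries are given as series in $\ve$. All these measures are evaluated from numerical data.

The work closest to ours in method is tropical spectral theory. Akian, Bapat, and Gaubert \cite{abg04,abg16} showed that optimal assignments give the generic orders of eigenvalues, and they obtained partial results on eigenvectors; see also Murota \cite{murota90}. Hook \cite{hook} treated the generic orders of singular values. For generic matrices, these ideas give the order of $\sigma_n([A-\lambda F\mid B])$ at a \emph{generic} $\lambda$ of a given order. This is the first term of our formula (\ref{eq:kappa}). It does not determine the infimum over $\lambda$, as the example in Section~\ref{sec:ana} shows.

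\section{Problem Settings}\label{sec:prb}

Let $p_e$ $(e\in E)$ be real parameters. We call a matrix $X(s)$ with $n$ rows \emph{admissible} if
\begin{align}
X(s)=X_0(s)+\sum_{e\in E}p_e\,s^{k_e}a_eb_e^\top,\qquad k_e\in\{0,1\}, \label{eq:adm}
\end{align}
where the pencil $X_0$ and the vectors $a_e,b_e$ are rational, and if there are integers $r_i,q_j,d_e$ such that
\begin{enumerate}
\item every nonzero entry $X_0(s)_{ij}$ is a constant multiple of $s^{r_i+q_j}$;
\item $k_e=r_i+q_j+d_e$ whenever $(a_e)_i(b_e)_j\ne0$.
\end{enumerate}
These conditions say that the equations are consistent in the dimension of time.

We assume that
\[
P(s):=[A-sF\mid B]
\]
is admissible, and that each parameter belongs to only one of $F$, $A$, and $B$. The constants in $P_0,a_e,b_e$ are integers of absolute value at most $U\ge1$, and $r,q,d$ are part of the data. We also assume solvability, that is, $\det(A-sF)$ is a nonzero polynomial in $(s,p)$.

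\begin{remark}
If $P_0$ does not contain $s$, then 1) and 2) hold with $r=q=0$ and $d_e=k_e$. This includes the generic matrices of \cite{ts} and the modified nodal equations of RLC circuits. The conditions also hold if $F=I$ and $A$ has no fixed part, as in Laplacian networks. In that case, we take $r=0$, with $q_j=1$ on the state columns and $q_j=0$ on the input columns.
\end{remark}

The orders of magnitude are given by a vector $w\in\mathbb{Z}^E$. We interpret it in two ways.
\begin{itemize}
\item In the \emph{asymptotic model}, $p_e=c_e\ve^{w_e}$ and $\ve\to0$. The real numbers $c_e$ are algebraically independent over $\Q$, which is true for almost all $c$.
\item In the \emph{random model}, $p_e=\pm c_e2^{-w_e}$ with fixed signs. The mantissas $c_e$ are independent and uniform on $[1,2]$. For a failure probability $\eta\in(0,1/2]$, we put
\[
L:=\log_2\bigl((n+m+|E|)\,U/\eta\bigr).
\]
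\end{itemize}

As in \cite{ts}, controllability means that $\rank P(\lambda)=n$ for all $\lambda\in\mathbb{C}$. The \emph{distance to uncontrollability} is
\[
\delta:=\inf_{\lambda\in\mathbb{C}}\sigma_n(P(\lambda)).
\]
It is the infimum of the spectral norms of the complex perturbations of $[A\mid B]$ that violate the rank condition \cite{eising}.

To define the energy, let $\nu=\deg\det(A-sF)\ge1$. By the Weierstrass form, there are a $\nu\times n$ matrix $Y$ and a matrix $J$ with $YA=JYF$ and $\rank YF=\nu$. The matrix $Y$ is unique up to an invertible left factor. The slow state $x_s=YFx$ obeys $\dot x_s=Jx_s+YBu$. We call the system \emph{$\theta$-damped}, where $0<\theta\le1$, if all its finite eigenvalues satisfy $\operatorname{Re}\lambda\le-\theta|\lambda|<0$. In this case, let $W$ be the infinite-horizon Gramian of $(J,YB)$, and put
\[
\En:=\|Y^*W^{-1}Y\|.
\]
This number does not depend on the choice of $Y$. It is the worst-case input energy needed to reproduce the slow state caused by a unit impulse on the right-hand side of (\ref{eq:sys}). For $F=I$, it is the usual $1/\lambda_{\min}(W)$.

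We will find $\kappa$ and $\gamma$ with $\delta\asymp\ve^\kappa$ and $\En\asymp\ve^{-\gamma}$. Given $F$, $A$, their orders, and a bound $\bar\kappa$ or $\bar\gamma$, the quantitative MCPs are
\begin{align*}
&\text{(MCP0)}\ \begin{cases}\text{minimize}& m\\ \text{subject to}& B\text{ is an $n\times m$ generic matrix with nonnegative integer orders, and }\kappa\le\bar\kappa,\end{cases}\\
&\text{(MCP1)}\ \begin{cases}\text{minimize}& |S|\\ \text{subject to}& B\text{ consists of the columns of $I$ indexed by $S$, and }\gamma\le\bar\gamma.\end{cases}
\end{align*}
The orders of $B$ in MCP0 are design variables. They are nonnegative so that the input gains remain bounded.

\section{Analysis of the controllability measures}\label{sec:ana}

We first define the combinatorial quantities. A minor of an admissible matrix $X$ has degree at most one in each $p_e$, because $p_e$ enters with rank one. By 1) and 2), it has the form
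\begin{align}
\sum_{I\subseteq E}g_I\,s^{k_0+d(I)}\prod_{e\in I}p_e,\qquad g_I\in\Q, \label{eq:minor}
\end{align}
where $d(I)=\sum_{e\in I}d_e$, and $k_0$ is the sum of the $r_i$ and $q_j$ over its rows and columns.

Fix a time scale $t\in\mathbb{R}$. The \emph{weight} of a nonzero term of (\ref{eq:minor}) is $w(I)+t(k_0+d(I))$. The weight of the minor is the least weight of its terms. Its \emph{leading part} is the polynomial in $p$ obtained by summing the terms of least weight and setting $s=1$. Let $\mu_k(X;t)$ be the least weight of a $k\times k$ minor, with $\mu_0=0$, and put
\[
\rho(X;t):=\mu_n(X;t)-\mu_{n-1}(X;t).
\]
If $X$ has no nonzero $n\times n$ minor, we put $\mu_n=\rho=\infty$.

We call a polynomial in $p$ \emph{homogeneous} if it is so for the grading $\deg p_e=d_e$. A pair $(t,e)$ is \emph{critical} for $X$ if there is an $n\times n$ minor of weight $\mu_n(X;t)$ whose leading part has an inhomogeneous irreducible factor over $\Q$ that contains $p_e$. In this case, two terms of least weight have different powers of $s$. Thus, $t$ is one of the at most $n$ breakpoints of the concave function $\mu_n(X;\cdot)$, and it is rational.

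To \emph{delete} $e$ from $X$, we choose $j$ with $(b_e)_j\ne0$, subtract $(b_e)_l/(b_e)_j$ times column $j$ from each column $l\ne j$, and discard column $j$. The resulting matrix $X^e$ does not contain $p_e$. It is admissible with the same $d$, because $q$ is constant on the support of $b_e$. Another choice of $j$ multiplies $X^e$ by a constant invertible matrix, which does not change $\mu_k(X^e;t)$.

The exponent of the distance will be
\begin{align}
\kappa:=\max\Bigl\{\ \sup_{t\in\mathbb{R}}\rho(P;t),\ \max_{(t,e)\text{ critical for }P}\rho(P^e;t)\Bigr\}. \label{eq:kappa}
\end{align}

\begin{remark}
For generic matrices, (\ref{eq:kappa}) can be read from the bipartite graph of \cite{ts}. Give weight $w_e+t$ to the edges from $F$, called s-arcs, and weight $w_e$ to the other edges. Then $\mu_k$ is the least weight of a matching of size $k$, and deleting $e$ removes its column node. The optimal matchings of size $n$ on a fixed set of columns form a subgraph, whose DM components correspond to the irreducible factors of the leading part \cite{murota}. A factor is inhomogeneous when its component has two perfect matchings with different numbers of s-arcs.
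\end{remark}

To illustrate the formula, consider
\[
P(s)=\begin{bmatrix}-p_1s&p_2&p_5\\ p_3&-p_4s&p_6\end{bmatrix},\qquad w=(0,2,0,2,0,0).
\]
Here $\mu_1=\min\{0,t\}$ and $\mu_2=\min\{0,t,2+2t\}$, so $\sup_t\rho(P;t)=0$. At $t=0$, the minor on columns $1$ and $3$ has the inhomogeneous irreducible leading part $-p_1p_6-p_3p_5$. Deleting either column gives $\rho=2$. There are no other critical pairs, and hence $\kappa=2$.

Now remove the input link $p_6$. Then $\mu_2=\min\{0,2+2t\}$, there are no critical pairs, and $\kappa=\rho(P;-1)=1$. Thus, removing a link improves the distance from $\Theta(\ve^2)$ to $\Theta(\ve)$. Moreover, the worst frequency has size $1/\ve$, although both eigenvalues have size $\Theta(1)$.

\subsection{Order of the distance to uncontrollability}

The following lemma shows that the choice of a frequency can create only one algebraic relation among the leading coefficients.

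\begin{lemma}\label{lem:one}
Consider the asymptotic model. Let $\lambda\in\K$ have leading term $\zeta\ve^t$. Put $\hat c_e=c_e\zeta^{d_e}$ and $\mathcal I_\lambda=\{g\in\Q[p]\mid g(\hat c)=0\}$.
\begin{enumerate}
\item[(a)] Either $\mathcal I_\lambda=0$, or $\mathcal I_\lambda=(h)$ with $h$ irreducible and inhomogeneous. The former holds if $\zeta$ is transcendental over $\Q(c)$.
\item[(b)] At $s=\lambda$, a nonzero minor of an admissible matrix has order at least its weight. Equality holds if and only if its leading part is not in $\mathcal I_\lambda$. In particular, if $\mathcal I_\lambda=(h)$ and $h$ contains $p_e$, equality holds for every minor that does not contain $p_e$.
\item[(c)] If $h$ is an inhomogeneous irreducible factor of the leading part of a minor at a scale $t$, then the minor has a root $\lambda$ of order $t$ with $\mathcal I_\lambda=(h)$.
\item[(d)] The nonzero roots of a nonzero minor are simple and have distinct leading terms.
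\end{enumerate}
\end{lemma}

\begin{proof}
(a) The field $\Q(\hat c,\zeta)$ contains $c$. Hence, $\Q(\hat c)$ has transcendence degree at least $|E|-1$, and it has degree $|E|$ if $\zeta$ is transcendental over $\Q(c)$. The prime ideal $\mathcal I_\lambda$ therefore has height at most one, so it is zero or is generated by an irreducible $h$. If $h$ were homogeneous, then $h(\hat c)$ would be a power of $\zeta$ times $h(c)\neq0$.

(b) Let $\mu$ be the weight and $g$ the leading part. By (\ref{eq:minor}), the minor equals $\ve^\mu(\zeta^{k_0}g(\hat c)+o(1))$. The last claim holds because every nonzero multiple of $h$ contains $p_e$.

(c) The Laurent polynomial $\zeta\mapsto h((c_e\zeta^{d_e})_e)$ has at least two nonzero terms, so it has a nonzero root. Proposition~\ref{prop:np} gives a root $\lambda$ of the minor with this leading coefficient. Then $h\in\mathcal I_\lambda$, and (a) gives $\mathcal I_\lambda=(h)$.

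(d) Let $\lambda$ be a nonzero root. By (b), the leading part is $g=hh'$, where $\mathcal I_\lambda=(h)$. We have $h\nmid h'$, because $g$ has degree at most one in each variable. Put $\mathcal D=\sum_ed_ep_e\,\partial/\partial p_e$. If $h$ divided $\mathcal Dh$, then $\mathcal Dh$ would be a constant multiple of $h$, and $h$ would be homogeneous. Therefore,
\[
\zeta\frac{d}{d\zeta}\,g(\hat c)=(\mathcal Dg)(\hat c)=h'(\hat c)\,(\mathcal Dh)(\hat c)\ne0 .
\]
The claim follows from Proposition~\ref{prop:np}.
\end{proof}

\begin{theorem}[order formula]\label{thm:order}
Suppose that (\ref{eq:sys}) satisfies the assumptions of Section~\ref{sec:prb}. In the asymptotic model, $\delta\asymp\ve^\kappa$ if $\kappa<\infty$, and $\delta=0$ for all small $\ve$ if $\kappa=\infty$.
\end{theorem}

\begin{proof}
The function $\delta(\ve)$ is semialgebraic, and
\begin{align}
\ord\delta=\sup_{\lambda\in\K\setminus\{0\}}\ord\sigma_n(P(\lambda)). \label{eq:sup}
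\end{align}
Indeed, the inequality $\ge$ is immediate. Conversely, for every integer $k$, semialgebraic choice gives a nonzero $\lambda\in\K$ with $\sigma_n(P(\lambda))\le\delta+\ve^k$.

We first prove $\ord\delta\le\kappa$. Let $\lambda$ have order $t$. Take any $n\times n$ minor of weight $\mu_n(P;t)$, and let $g$ be its leading part. If $g\notin\mathcal I_\lambda$, this minor has order $\mu_n(P;t)$, while all minors of size $n-1$ have order at least $\mu_{n-1}(P;t)$. Then (\ref{eq:sv}) gives $\ord\sigma_n(P(\lambda))\le\rho(P;t)$.

Otherwise, $\mathcal I_\lambda=(h)$ for an inhomogeneous irreducible factor $h$ of $g$. Let $p_e$ be any variable of $h$. Then $(t,e)$ is critical, and Lemma~\ref{lem:one}(b) gives
\begin{align}
\ord\sigma_n(P^e(\lambda))=\rho(P^e;t). \label{eq:del}
\end{align}
Since $P^e$ is $P$ times a constant matrix, $\sigma_n(P^e(\lambda))\lesssim\sigma_n(P(\lambda))$. Hence, $\ord\sigma_n(P(\lambda))\le\rho(P^e;t)$.

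We next prove $\ord\delta\ge\kappa$. For rational $t$, a transcendental leading coefficient gives $\ord\sigma_n(P(\lambda))=\rho(P;t)$. By continuity, $\ord\delta\ge\sup_t\rho(P;t)$.

Now let $(t,e)$ be critical. Let $M$ be the column set of the minor in the definition, and let $h$ be the factor. By Lemma~\ref{lem:one}(c), there is $\lambda$ of order $t$ with $\det P_M(\lambda)=0$ and $\mathcal I_\lambda=(h)$. In particular, (\ref{eq:del}) holds.

Let $X$ be obtained from $P(\lambda)$ by keeping $\lambda$ and replacing $c_e$ with a number transcendental over $\Q(c,\zeta)$. The $\hat c_f$ with $f\ne e$ are algebraically independent, so the modified vector $\hat c$ is algebraically independent. Every minor of $X$ therefore has order equal to its weight. Thus, $\ord\sigma_n(X)=\rho(P;t)$, and $\det X_M$ has the least order among the $n\times n$ minors.

Because $\det P_M$ contains $p_e$, there is $j\in M$ with $(b_e)_j\neq0$. Apply to both $X$ and $P(\lambda)$ the column operations that define $P^e$ with this $j$. These operations preserve the minor on $M$, the least order of the $n\times n$ minors, and the orders of the singular values. Outside column $j$, both matrices now equal $P^e(\lambda)$. By Cramer's rule, $Z=X_M^{-1}X$ is bounded. Since $X=X_MZ$, we obtain
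\begin{align}
\|X_M^{-1}\|\lesssim1/\sigma_n(X). \label{eq:a}
\end{align}

Let $y^\top$ be the row of $X_M^{-1}$ indexed by $j$. It annihilates the columns in $M\setminus\{j\}$. These columns are independent and $\det P_M(\lambda)=0$, so it also annihilates column $j$ of $P(\lambda)$. With $\omega=\|y^\top P^e(\lambda)\|$, we get
\begin{align}
\sigma_n(P(\lambda))\lesssim\omega/\|y\|. \label{eq:b}
\end{align}
If $\sigma_n(P(\lambda))=0$, then $\ord\delta=\infty$ and we are done. Otherwise, $\omega\ne0$, and there is $l\notin M$ with $|Z_{jl}|\asymp\omega$. Consider the submatrix of $P^e(\lambda)$ on $(M\setminus\{j\})\cup\{l\}$. The rows of its inverse are
\[
y^\top/Z_{jl}\qquad\text{and}\qquad (X_M^{-1})_{i,\cdot}-Z_{il}\,y^\top/Z_{jl}\quad(i\in M\setminus\{j\}).
\]
Together with (\ref{eq:a}) and (\ref{eq:b}), this yields
\[
\frac1{\sigma_n(P^e(\lambda))}\lesssim\|X_M^{-1}\|+\frac{\|y\|}{\omega}\lesssim\frac1{\sigma_n(X)}+\frac1{\sigma_n(P(\lambda))}.
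\]
Therefore, $\rho(P^e;t)\le\max\{\rho(P;t),\ord\sigma_n(P(\lambda))\}\le\ord\delta$.
\end{proof}

\subsection{Estimate without a small parameter}

Theorem~\ref{thm:order} does not say how small $\ve$ must be. To obtain a bound that holds for all $w$, we compare $\delta$ with ratios of polynomials in $p$ of low degree.

Let $R=\sum_kR_k(\xi)z^k$ be a polynomial in a scalar $z$ and a complex vector $\xi$, with $R_0\ne0$. Put
\[
\|R_k\|:=\max_{\|\xi\|\le1}|R_k(\xi)|,\qquad \psi(R):=\min_{k\ge1}\bigl(\|R_0\|/\|R_k\|\bigr)^{1/k},
\]
where vector norms are Euclidean. In case (ii) below, $R_0$ is the resultant used to define the Chow form of a rational curve \cite{gkz}.

\begin{lemma}\label{lem:res}
Let $G$ and $H$ be vectors of complex polynomials in $s$ of degree at most $N$. Consider either of the following cases.
\begin{enumerate}
\item[(i)] $\chi$ is a fixed polynomial of degree $\nu\ge1$, $\Lambda$ is its set of roots, and $\xi=(\alpha',\beta)$.
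\item[(ii)] $G$ has degree exactly $N=\nu\ge1$, $\chi=\alpha^\top G$, $\Lambda=\mathbb{C}$, and $\xi=(\alpha,\alpha',\beta)$.
\end{enumerate}
Let $R=\Res_s(\chi,\ \alpha'^\top G+z\beta^\top H)$, taken with formal degrees $\nu$ and $N$. Then $R_0\neq0$ if and only if $G$ has no zero in $\Lambda$. In this case,
\[
2^{-\nu-1}\psi(R)\le\inf_{\lambda\in\Lambda}\frac{\|G(\lambda)\|}{\|H(\lambda)\|}\le(4\nu)^\nu\psi(R).
\]
\end{lemma}

\begin{proof}
Each $R_k$ is a form in $\xi$ of degree at most $2\nu$. If $\chi$ has degree $\nu$, leading coefficient $a$, and roots $\lambda_i$, then
\begin{align}
R=a^N\prod_{i=1}^\nu\bigl(\alpha'^\top G(\lambda_i)+z\beta^\top H(\lambda_i)\bigr). \label{eq:poisson}
\end{align}
In case (ii), this holds for a dense set of $\alpha$. The first claim follows.

Let $f$ be the infimum. For $\|\xi\|\le1$, (\ref{eq:poisson}) gives
\[
f^k|R_k(\xi)|\le2^\nu|a|^N\prod_i\|G(\lambda_i)\|.
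\]
There is $\alpha''$ with $\|\alpha''\|\le1$ and $\prod_i|\alpha''^\top G(\lambda_i)|\ge\nu^{-\nu}\prod_i\|G(\lambda_i)\|$ \cite{bst}. To see this, take unit vectors $v_i$ with $v_i^\top G(\lambda_i)=\|G(\lambda_i)\|$, and average them with independent uniform phases. By Jensen's formula, the mean logarithm of the $i$th factor is at least $\log(\|G(\lambda_i)\|/\nu)$. Replacing $\alpha'$ with $\alpha''$ and $\beta$ with $0$ gives a point of norm at most $\sqrt2$. Hence, $f^k\|R_k\|\le(4\nu)^\nu\|R_0\|$, which proves the upper bound.

For the lower bound, let $\lambda\in\Lambda$ with $H(\lambda)\ne0$. Choose a point of the unit ball with $\beta=0$ at which $|R_0|=\|R_0\|$. In case (ii), mixing $\alpha$ and $\alpha'$ by a matrix in $SU(2)$ preserves both the norm and $R_0$, as the Sylvester determinant shows. We may therefore assume that $\chi(\lambda)=0$ in both cases. Now replace $\beta$ with a unit vector such that $\beta^\top H(\lambda)=\|H(\lambda)\|$. Then $z=-\alpha'^\top G(\lambda)/\|H(\lambda)\|$ is a root of $R$, and $\|\xi\|\le\sqrt2$. Thus,
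\[
\|R_0\|\le2^\nu\sum_{k\ge1}\|R_k\||z|^k\le2^\nu\|R_0\|\sum_{k\ge1}\bigl(|z|/\psi(R)\bigr)^k .
\]
It follows that $2^{-\nu-1}\psi(R)\le|z|\le\|G(\lambda)\|/\|H(\lambda)\|$.
\end{proof}

The constants in $O(\cdot)$ are absolute in all bounds on degrees and in all bounds that involve $L$.

\begin{lemma}\label{lem:anti}
Let $R\in\mathbb{Z}[z,\xi,p]$ have degree $O(n)$ in $\xi$ and degree $O(n^2)$ in $(z,p)$. Suppose that $\xi$ has $2^{O(nL)}$ entries, that the absolute values of the coefficients sum to $2^{O(n^2L)}$, and that $R_0\ne0$ and $R\ne R_0$. Then there is $\varphi\in\Q$ such that $\ord\psi(R)=\varphi$ in the asymptotic model, and
\[
|\log_2\psi(R)+\varphi|=O(n^2L)
\]
with probability at least $1-\eta/2$ in the random model.
\end{lemma}

\begin{proof}
For $R_k\ne0$, let $v_k$ be the least value of $\sum_ei_ew_e$ over the monomials $\prod_ep_e^{i_e}$ that occur in $R_k$. In the asymptotic model, algebraic independence gives $\ord\|R_k\|=v_k$. Thus, we take $\varphi=\max_{k\ge1}(v_0-v_k)/k$. It remains to show that $|\log_2\|R_k\|+v_k|=O(n^2L)$ for all these $k$, with the stated probability.

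The upper bound on $\|R_k\|$ follows from the triangle inequality. For the lower bound, choose a monomial in $\xi$ whose coefficient contains a monomial in $p$ attaining $v_k$. Write this coefficient as $2^{-v_k}g(c)$. The real polynomial $g$ has degree at most $D=O(n^2)$ and has a coefficient of absolute value at least one. Cauchy's estimate on a polydisc inside the unit ball gives
\[
\|R_k\|\ge2^{-v_k-O(n^2L)}|g(c)|.
\]

Let $g_{\max}$ be the maximum of $|g|$ on $[1,2]^E$. By Markov's inequality, each Taylor coefficient of $g$ at $(1,\dots,1)$ has absolute value at most $(2D^2)^Dg_{\max}$. Expanding at the origin gives
\[
1\le\bigl(4D^2(|E|+1)\bigr)^Dg_{\max}.
\]
The inequality of Brudnyi and Ganzburg \cite{bg} states that the subset of the cube on which $|g|\le\tau g_{\max}$ has volume at most $4|E|\tau^{1/D}$. We take $\tau=2^{-CDL}$ with a large absolute constant $C$ and sum over the $O(n^2)$ values of $k$.
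\end{proof}

\begin{theorem}[estimate for arbitrary magnitudes]\label{thm:random}
Suppose that (\ref{eq:sys}) satisfies the assumptions of Section~\ref{sec:prb}. Whether $\kappa$ is finite does not depend on $w$. In the random model, $\delta=0$ almost surely if $\kappa=\infty$. Otherwise, for every $w\in\mathbb{Z}^E$,
\[
|\log_2\delta+\kappa|\le Cn^2L
\]
with probability at least $1-\eta$, where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Let $G$ and $H$ list the minors of $P$ of sizes $n$ and $n-1$, respectively. Where $G\neq0$, the Cauchy--Binet formula gives $\|H\|^2/\|G\|^2=\sum_i\sigma_i^{-2}$. Hence, $\|G\|/\|H\|$ lies between $\sigma_n/\sqrt n$ and $\sigma_n$. Let $N$ be the degree of $G$ in $s$ for indeterminate $p$. Note that $p$ avoids the zeros of any given nonzero rational polynomial. This holds for small $\ve$ in the asymptotic model and almost surely in the random model.

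If $\deg_sH>N$, then $\delta=0$ in both models, as we see by letting $\lambda\to\infty$. Otherwise, let $R$ be as in Lemma~\ref{lem:res}(ii). If $N=0$, take instead $R=\alpha'^\top G+z\beta^\top H$, for which $\psi(R)=\|G\|/\|H\|$. If $R_0$ is the zero polynomial in $(\xi,p)$, then $G$ has a zero, and again $\delta=0$ in both models. These two degenerate cases do not depend on $w$, and Theorem~\ref{thm:order} gives $\kappa=\infty$ in each.

In the remaining case, $|\log_2\delta-\log_2\psi(R)|=O(nL)$ in both models. There are $2^{O(nL)}$ minors. Each has degree at most $n$ in $p$, and the absolute values of its coefficients sum to $2^{O(nL)}$. The Sylvester determinant has size at most $2n$, so $R$ satisfies the assumptions of Lemma~\ref{lem:anti}. The asymptotic model and Theorem~\ref{thm:order} identify $\varphi$ with $\kappa$. The random model then gives the claim.
\end{proof}

The factor $n^2$ is necessary. Let $n=2k+1$ and $w=0$, take positive parameters, and consider
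\[
\dot v_1=u,\qquad\dot v_i=v_{i-1}\ \ (2\le i\le k),\qquad\dot x_0=v_k-x_k,\qquad0=p_ix_{i-1}-x_i\ \ (1\le i\le k).
\]
This system is controllable, and $(A-sF)^{-1}$ is proper. Hence, $\delta>0$ and $\kappa=0$. It has the eigenvalue $\lambda=-p_1\cdots p_k$. The left eigenvector with entry $1$ on the equation for $\dot x_0$ satisfies $y^\top B=\lambda^{-k}$. Therefore, $\log_2\delta\le-k\sum_i\log_2c_i$. The mean of $\log_2c_i$ exceeds $1/2$, so $\log_2\delta\le-k^2/2$ with probability tending to one.

\begin{remark}
Finiteness of $\kappa$ implies structural controllability. The converse holds if $(A-sF)^{-1}$ is proper, and in particular if $F$ is nonsingular. Otherwise, $\sigma_n(P(\lambda))$ may tend to zero as $\lambda\to\infty$. Formula (\ref{eq:kappa}) detects this as $t\to-\infty$.
\end{remark}

\subsection{Computation of the exponent}

\begin{theorem}\label{thm:alg}
Under the assumptions of Section~\ref{sec:prb}, $\kappa$ can be computed in deterministic polynomial time from the data in (\ref{eq:adm}) and the binary encoding of $w$.
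\end{theorem}

\begin{proof}
As explained in the Appendix, weighted matroid intersection finds a term of least weight among the $k\times k$ minors of an admissible matrix. It can also prescribe the columns, force parameters into or out of the term, and break ties by $\pm d(I)$.

The functions $\mu_n(P;\cdot)$ and $\mu_{n-1}(P;\cdot)$ are concave and piecewise linear. Their slopes lie in $\{0,\dots,n\}$, and their breakpoints satisfy $|t|\le\|w\|_1$. They are found with $O(n)$ evaluations by repeatedly intersecting supporting lines \cite{es}. This gives $\sup_t\rho(P;t)$.

At each breakpoint $t$ of $\mu_n$, fix one minor of least weight, and let $g$ be its leading part. The first half of the proof of Theorem~\ref{thm:order} used an arbitrary such minor and an arbitrary variable of $h$. It therefore suffices to find a set of critical parameters that meets every inhomogeneous irreducible factor of $g$.

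Define the \emph{spread} of a polynomial as $\max d(I)-\min d(I)$ over its monomials. The irreducible factors of $g$ have disjoint sets of variables, and their spreads sum to that of $g$. Fix a monomial $I_0$ of $g$. For each $e$ in turn, discard the monomials that differ from $I_0$ at $e$, and record $e$ if the spread decreases. Each spread is computed by two matroid intersections. A step affects only the factor containing $p_e$, and the final spread is zero. Hence, every recorded parameter lies in an inhomogeneous factor, and every such factor contains a recorded parameter. We finish by evaluating $\rho(P^e;t)$ for the recorded parameters.
\end{proof}

\subsection{Order of the control energy}

Let $Q(s)=A-sF$ and $\chi(s)=\det Q(s)$. In this subsection and in MCP1, we assume that $\chi$ depends on $s$ and that $\chi(0)$ is a nonzero polynomial in $p$. For a pair $(t,e)$ that is critical for $Q$ and a column $B_j$ of $B$, put
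\begin{align}
\ell_j(t,e):=\mu_n([Q^e\mid B_j];t)-\mu_{n-1}(Q^e;t),\qquad
\gamma:=\max_{(t,e)\text{ critical for }Q}\Bigl(2\min_j\ell_j(t,e)-t\Bigr). \label{eq:gamma}
\end{align}

\begin{theorem}[energy formula]\label{thm:energy}
Under these assumptions and those of Section~\ref{sec:prb}, $\gamma$ can be computed in polynomial time. Suppose that $\gamma<\infty$, and fix $\theta\in(0,1]$.
\begin{enumerate}
\item[(a)] In the asymptotic model, if the system is $\theta$-damped for all small $\ve$, then $\En\asymp\ve^{-\gamma}$.
\item[(b)] In the random model, the probability that the system is $\theta$-damped and $|\log_2\En-\gamma|>Cn^3L+\log_2(1/\theta)$ is at most $\eta$, where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:one}(d), the eigenvalues $\lambda_1,\dots,\lambda_\nu$ are simple in the asymptotic model. The discriminant of $\chi$ is thus a nonzero polynomial, so they are almost surely simple in the random model. Let $y_k^\top Q(\lambda_k)=0$ with $y_k\ne0$, and put
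\[
f_1:=\min_{k\ne l}\frac{|\lambda_k-\lambda_l|}{|\lambda_k|},\qquad f_2:=\min_k\frac{\|y_k^\top B\|^2}{|\lambda_k|\,\|y_k\|^2},
\]
where $f_1=1$ if $\nu=1$. We always have $f_1\le2$.

We first find the orders of $f_1$ and $f_2$. Lemma~\ref{lem:one}(d) gives $\ord f_1=0$. Let $\lambda_k$ have order $t$. Then $\mathcal I_{\lambda_k}=(h)$ for an inhomogeneous irreducible factor $h$ of the leading part of $\chi$. Every such factor arises in this way, by Lemma~\ref{lem:one}(c). Let $p_e$ be a variable of $h$. By solvability and Lemma~\ref{lem:one}(b), $Q^e(\lambda_k)$ has rank $n-1$. We can therefore normalize $y_k$ so that $y_k^\top b=\det[Q^e(\lambda_k)\mid b]$ for all vectors $b$. Neither $Q^e$ nor $B$ contains $p_e$, so
\begin{align}
\ord\bigl(|y_k^\top B_j|/\|y_k\|\bigr)=\ell_j(t,e). \label{eq:mode}
\end{align}
Hence, $\ord f_2=\gamma$. Moreover, one parameter from each factor suffices in (\ref{eq:gamma}), so the procedure of Theorem~\ref{thm:alg} computes $\gamma$.

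We next compare $\En$ with $f_2$ for a $\theta$-damped system. Take the $y_k^\top$ as the rows of $Y$. Then $W=D(\Gamma\circ V)D$, where $\circ$ is the entrywise product, $V$ is the Gram matrix of the unit vectors $y_k^\top B/\|y_k^\top B\|$, and
\[
D=\operatorname{diag}\frac{\|y_k^\top B\|}{\sqrt{2|\operatorname{Re}\lambda_k|}},\qquad
\Gamma_{kl}=-\frac{2\sqrt{|\operatorname{Re}\lambda_k|\,|\operatorname{Re}\lambda_l|}}{\lambda_k+\bar\lambda_l}.
\]
The matrix $\Gamma$ is positive definite with unit diagonal. Cauchy's determinant formula gives
\[
(\Gamma^{-1})_{kk}=\prod_{l\ne k}\frac{|\lambda_k+\bar\lambda_l|^2}{|\lambda_k-\lambda_l|^2}\le(2/f_1)^{2n}.
\]
Thus, the eigenvalues of $\Gamma$ lie in $[(f_1/2)^{2n}/n,\ n]$. By the Schur product theorem, so do those of $\Gamma\circ V$. Since $2\theta/f_2\le\|D^{-1}Y\|^2\le2n/f_2$, we obtain
\begin{align}
\frac{2\theta}{n}\le\En f_2\le2n^2(2/f_1)^{2n}. \label{eq:cmp}
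\end{align}
This proves (a).

For (b), suppose that $\nu\ge2$. The roots in $z$ of
\[
R=\Res_s\Bigl(\chi(s),\ \frac{\chi(s+zs)-\chi(s)}{zs}\Bigr)
\]
are the numbers $(\lambda_l-\lambda_k)/\lambda_k$ with $k\ne l$. The elementary bounds on the smallest root of a polynomial give $\psi(R)/2\le f_1\le n^2\psi(R)$. Lemma~\ref{lem:anti}, with no variables $\xi$, yields $|\log_2f_1|=O(n^2L)$ with probability at least $1-\eta/2$. This bound is trivial if $\nu=1$.

Finally, $\adj Q(\lambda_k)$ has rank one, and its rows are multiples of $y_k^\top$. Let $G$ be the tensor square of the vector of entries of $(\adj Q)B$. Let $H$ be $s$ times the tensor square of the vector of entries of $\adj Q$. Then $f_2=\min_k\|G(\lambda_k)\|/\|H(\lambda_k)\|$. Lemma~\ref{lem:res}(i) with $N=2n$ and Lemma~\ref{lem:anti} give $|\log_2f_2+\gamma|=O(n^2L)$ with probability at least $1-\eta/2$.

In both applications of Lemma~\ref{lem:anti}, the Sylvester matrix has size $O(n)$. Its entries have degree $O(n)$ in $(z,p)$, degree at most one in $\xi$, and coefficient sum $2^{O(nL)}$, so the assumptions hold. Now (b) follows from (\ref{eq:cmp}).
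\end{proof}

\subsection{Analysis of the quantitative MCPs}

The solution of the qualitative MCP0 in \cite{ts} uses the fact that an additional input link does no harm. Our first example shows that this fails for the distance. The problem in fact becomes intractable.

\begin{theorem}[intractability of MCP0]\label{thm:mcp0}
It is NP-hard to decide whether the quantitative MCP0 has a feasible solution with $m=1$, even if $F$ and $A$ are generic matrices and $\bar\kappa=2$.
\end{theorem}

\begin{proof}
We reduce from graph $3$-coloring. We write the rows of $A-sF$ as linear forms, and we suppress the generic coefficient of each monomial. Each vertex $i$ has a variable $x_i$ and the row $x_i$. The $k$th edge $\{i,j\}$ has variables $x_{k1},x_{k2},x_{k3}$ and, with $s_k=\ve^{-4k}s$, the rows
\[
\ve^{-10}\bigl[(1+s_k)x_{k1}+x_i+s_kx_j\bigr],\quad
\ve^{-10}\bigl[(1+s_k)x_{k2}+s_kx_{k1}\bigr],\quad
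\ve^{-10}\bigl[(1+s_k)x_{k3}+\ve^{-3}x_{k2}\bigr].
\]
This pencil is triangular and hence solvable. For a nonzero $\lambda\in\K$, put $\lambda_k=\ve^{-4k}\lambda$ and $\tau=\ord\lambda_k$. Let $\Delta_1,\Delta_2,\Delta_3$ be the values of the three factors $1+s_k$. Their orders are at least $\min\{0,\tau\}$, with equality if $\tau\ne0$. We call edge $k$ \emph{active} if $|\tau|<1$. In that case, all other edges have $|\tau|>3$.

Suppose that a column $b$ achieves $\kappa\le2$. Let $v_i\in\{0,1,\dots,\infty\}$ be its order on the row of vertex $i$. We claim that $\min\{v_i,2\}$ is a proper coloring. For an active edge $\{i,j\}$, combine its three rows and the rows of $i$ and $j$ with suitable nonzero constant multiples of
\[
\ve^{7}\lambda_k,\quad\ve^{7}\Delta_1,\quad\ve^{10}\Delta_1\Delta_2,\quad\ve^{-3}\lambda_k,\quad\ve^{-3}\lambda_k^2 .
\]
This leaves only a constant multiple of $\Delta_1\Delta_2\Delta_3x_{k3}$. Normalize the vector of multipliers. The remainder then has order at least $3-|\tau|>2$, and the first three multipliers have order greater than $2$. By (\ref{eq:sup}), we would therefore have $\kappa>2$ if
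\begin{align}
\ord(b_i+a\lambda_kb_j)-\min\{0,\tau\}>2, \label{eq:bad}
\end{align}
where $a\ne0$ is a constant determined by the coefficients.

If $v_i=v_j<\infty$, a choice of $\lambda_k$ of order $0$ makes $b_i+a\lambda_kb_j$ vanish. In all other cases with $v_i,v_j\ge2$, (\ref{eq:bad}) holds with $\tau=-1/2$ if $v_i<v_j$, and with $\tau=1/2$ otherwise. This proves the claim.

Conversely, let $v_i\in\{0,1,2\}$ be a proper coloring. Let $b$ have order $v_i$ on the row of $i$ and be zero on the edge rows. By (\ref{eq:sup}), it suffices to solve $(A-\lambda F)x+bu=f$ with $x$ and $u$ of order at least $-2$, for every nonzero $\lambda\in\K$ and every bounded $f$.

Suppose that the vertex variables have order at least $-\omega$, where $\omega\in\{0,2\}$. For an inactive edge, forward substitution gives
\begin{align}
\ord x_{k1}\ge-\omega,\qquad\ord x_{k2}\ge-\omega,\qquad\ord x_{k3}\ge\min\{7,\ |\tau|-3-\omega\}. \label{eq:fw}
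\end{align}
If no edge is active, we take $u=0$ and apply (\ref{eq:fw}) with $\omega=0$.

If edge $k$ is active, we put $x_{k3}=0$. Its third and second rows determine $x_{k2}$ and $x_{k1}$, both of order at least $9$. After substitution of the vertex rows, its first row requires $(b_i+a\lambda_kb_j)u$ to equal a quantity of order at least $\min\{0,\tau\}$. Since $v_i\ne v_j$ and $|\tau|<1$, the coefficient of $u$ has order exactly $\min\{v_i,v_j+\tau\}$. One of $v_i$ and $v_j$ is at most $1$, so $\ord u\ge-2$. All vertex variables then have order at least $-2$. We apply (\ref{eq:fw}) with $\omega=2$ to the other edges, for which $|\tau|>3$.
\end{proof}

For MCP1, the energy formula reduces the problem to covering the modes. Olshevsky \cite{olsh} used a similar covering of eigenvectors for exact controllability.

\begin{theorem}[approximability of MCP1]\label{thm:mcp1}
Under the assumptions made for (\ref{eq:gamma}), the quantitative MCP1 reduces in polynomial time to a set cover problem with at most $n$ elements. Every feasible instance can therefore be approximated within $1+\ln n$. For some $c_0>0$, approximation within $c_0\ln n$ is NP-hard, even if $F=I$, $A$ is generic, and $\bar\gamma=2$.
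\end{theorem}

\begin{proof}
The $j$th unit column preserves admissibility if we assign $-r_j$ to it. Run the procedure of Theorem~\ref{thm:alg} on $Q$. It records at most $n$ pairs $(t,e)$, because the spreads at the breakpoints sum to at most $n$. Say that equation $j$ covers $(t,e)$ if the $j$th unit column satisfies $2\ell_j(t,e)-t\le\bar\gamma$. By (\ref{eq:gamma}) and (\ref{eq:mode}), $S$ is feasible if and only if it covers all recorded pairs. The greedy algorithm gives the stated ratio \cite{kv}.

For hardness, take a graph on $n$ vertices, and let $F=I$. Let $A_{ii}$ be a negative parameter of order $0$. For each edge $\{i,j\}$, let $A_{ij}$ and $A_{ji}$ be parameters of order $1$. For small $\ve$, the eigenvalues are real and negative. The only breakpoint is $t=0$, where the leading part is $\prod_i(A_{ii}-1)$. Deleting the parameter $e=A_{ii}$ removes column $i$, and $\mu_{n-1}(Q^e;0)=0$.

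The cofactor obtained by also removing row $j$ has weight equal to the graph distance between $i$ and $j$. Indeed, each of its terms contains a path between them, and a shortest path can be completed by diagonal entries. Hence, $\gamma\le2$ if and only if $S$ is a dominating set. The minimum dominating set problem is NP-hard to approximate within $c_0\ln n$, by \cite{rs} and the standard reduction from set cover.
\end{proof}

Forbidden equations, as in \cite{ts2}, are handled by omitting the corresponding sets from the cover problem.

\section{Conclusion}\label{sec:con}

For solvable descriptor systems with rank-one parameters and dimensionally consistent constants, we showed that the structure and the orders of magnitude determine the generic order of the distance to uncontrollability. The same holds for the infinite-horizon energy of uniformly damped systems. Both exponents are computable in polynomial time, and both remain valid for random mantissas with error bounds independent of the magnitudes. The quantitative MCP0 is NP-hard, while the quantitative MCP1 is a set cover problem.

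The estimates are informative when the exponent is large compared with the error bound, that is, for systems with widely separated scales. The quadratic error is unavoidable in general, but it may be smaller for particular classes of networks. We have not treated perturbations of $F$, lightly damped modes, or finite horizons. Exponent formulas for these cases are left for future work.

\appendix[Terms of minors and matroid intersection]

We recall the reduction of rank-one parametrizations to matroid intersection \cite{lovasz,murota} in the form needed above. For $X$ as in (\ref{eq:adm}), let $\mathbf a$ and $\mathbf b$ be the matrices with columns $a_e$ and $b_e$, and put
\[
\Phi=\begin{bmatrix}X_0(1)&\mathbf a\\ \mathbf b^\top&0\end{bmatrix}.
\]
For the minor of $X$ on rows $\mathcal R$ and columns $\mathcal C$, the coefficient $g_I$ in (\ref{eq:minor}) is $\pm\det\Phi[\mathcal R\cup I,\mathcal C\cup I]$. To see this, write $X(1)$ as the Schur complement in
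\[
\begin{bmatrix}X_0(1)&\mathbf a\\ -\operatorname{diag}(p)\,\mathbf b^\top&\mathrm{Id}\end{bmatrix}
\]
and expand linearly in the lower rows.

Consider the linear matroid on the columns of $[\mathrm{Id}\mid\Phi]$. We have $g_I\ne0$ if and only if the unit columns outside $\mathcal R\cup I$, together with the columns $\mathcal C\cup I$ of $\Phi$, form a base. The sets of this shape with $|\mathcal R|=|\mathcal C|=k$ are exactly the bases of a partition matroid. Such a set contains $n-k$ unit columns indexed by rows of $X$, $k$ columns of $\Phi$ indexed by columns of $X$, and one of the two columns indexed by each $e\in E$.

The terms of the $k\times k$ minors therefore correspond to the common bases of two matroids. Both the weight of a term and $d(I)$ are affine functions of the incidence vector of the base. A common base of least weight can be found in polynomial time \cite{kv}. Prescribed elements and lexicographic objectives are enforced by additional weights of polynomial bit length.

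\end{document}
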